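# PLIHA – A Parallel Local-Step Inertial Hybrid Algorithm for Common Variational Inclusions, with the Optimal Deterministic Rate Uniform in the Number of Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent system of $N$ inclusions $0\in F_i(u)+A_i(u)$ in a real Hilbert space, where each $F_i$ is monotone and Lipschitz continuous and each $A_i$ is maximal monotone. We give a parallel inertial hybrid algorithm that converges strongly to the solution nearest the starting point. Let $D$ be the initial distance to that solution. With $n$ rounds of communication and $T\ge3$ evaluations per processor and round, the algorithm finds a point at which all $N$ resolvent residuals are at most
$$60\,D\max\{n^{-1},\,n^{-1/2}T^{-1/4}\}.$$
In infinite dimension, no deterministic method improves this bound by more than an absolute constant once $N$ exceeds an explicit polynomial in $n$ and $T$. Some growth condition on $N$ is necessary for this lower bound.

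**Keywords.** Common variational inclusion; Communication complexity; Hybrid projection method; Inertial algorithm; Lower bound.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given maximal monotone operators $A_i:H\to2^H$ and monotone Lipschitz continuous operators $F_i:H\to H$, the common variational inclusion (CVI) problem is to
$$\text{find } u^*\in H\quad\text{such that}\quad 0\in F_i(u^*)+A_i(u^*),\qquad i=1,\dots,N. \tag{1.1}$$
We denote its solution set by $\Omega$. The choice $F_i=\nabla f_i$, $A_i=\partial g_i$ gives the problem of finding a common minimizer of convex functions $f_i+g_i$. If the $A_i$ are normal cones, (1.1) asks for a common solution of variational inequalities. Hybrid methods for that case were given by Censor *et al.* [3] and Dong *et al.* [4].

For the general problem, Li, Dong and Gibali [10] introduced the algorithm PMiCA, which has the form
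$$\begin{cases} v_n=u_n+\sum_{k=0}^{s}\theta_{k,n}(u_{n-k}-u_{n-k-1}),\\ z_n^i=J^{A_i}_{r_n^i}(v_n-r_n^iF_i(v_n)),\\ y_n^i=v_n-\delta\beta_n^i\big(v_n-z_n^i-r_n^i(F_i(v_n)-F_i(z_n^i))\big),\\ u_{n+1}=P_{C_n\cap Q_n}u_0.\end{cases}$$
Here $C_n$ and $Q_n$ are half-spaces, and $C_n$ is built from the point $y_n^i$ furthest from $u_n$. Their main theorem [10, Theorem 3.5] states that $u_n\to P_\Omega u_0$ when $\Omega\neq\emptyset$, under suitable conditions on the parameters. It gives no rate.

Rates are known for several related problems.

- For one inclusion, Marques Alves *et al.* [12] proved a best-iterate bound $O(n^{-1/2})$ for a strongly convergent inertial hybrid method.
- If exact projections onto the $N$ individual solution sets are available, Nesterov's minimax scheme [16, Section 2.3] makes the largest distance to these sets $O(1/n)$. Such projections are not available in (1.1).
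- Nguyen-Trung *et al.* [17] gave accelerated distributed methods for a zero of $\sum_i(F_i+A_i)$. Such a zero need not solve (1.1), even if $\Omega\ne\emptyset$: take $A_1=A_2=0$ and $F_2=-F_1\neq0$ linear and skew.
- Complexity limits for methods with local steps between communications were studied in [5, 21], in a model where all processors query the same stochastic oracle.

In a parallel method for (1.1), processor $i$ holds $(F_i,A_i)$, and each iteration needs one round of communication. We ask how well all $N$ inclusions can be satisfied after $n$ rounds if each processor makes $T$ evaluations per round. Put
$$\varepsilon(n,T)=\max\{n^{-1},\,n^{-1/2}T^{-1/4}\},\qquad D=\operatorname{dist}(u_0,\Omega).$$
We prove the following.

1. Under the same assumptions on the problem as in [10], a new algorithm converges strongly to $P_\Omega u_0$. For $T\geq 3$, it finds a point whose largest residual is at most $60D\,\varepsilon(n,T)$, whatever $N$ is (Theorem 3.2 and Corollary 3.3).
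2. In infinite dimension this order is optimal among deterministic methods when $N\ge2^{18}n^2T^{3/2}$, and for every $N\ge2$ when $T>n^2$ (Theorem 4.2). The condition on $N$ cannot simply be dropped (Proposition 4.4).

PMiCA with fixed stepsizes has $T=3$. Its worst-case residual over all $N$ is therefore at least of order $n^{-1/2}$, for any inertial parameters. Our algorithm attains every order between $n^{-1/2}$ and $n^{-1}$ with the least possible order of local work. In return, its projection step uses $N+2$ half-spaces instead of two.

The algorithm uses Haugazeau's hybrid step [6, 19] and Tseng's splitting [20], with an ergodic analysis in the spirit of [14]. Averaging iterates that are projected onto cuts is an idea from accelerated level methods [8], and inner loops between communications come from communication sliding [9]. Our inertial term resembles the multiplier update of Douglas–Rachford splitting [11]. The lower bound uses a resisting oracle [15], the alternating chain of [1], and a shift operator of the kind used in [18]. What we believe to be new is the two-sided estimate $\varepsilon(n,T)$, and in particular the construction in Section 4 that forces the exponent $1/4$.

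Section 2 fixes the notation and the model of computation. Section 3 presents and analyses the algorithm. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\omega_w(u_n)$ for the set of weak sequential cluster points of $\{u_n\}$. We put $\xi_+=\max\{\xi,0\}$.

A mapping $\Gamma$ is *firmly nonexpansive* if $\langle\Gamma x-\Gamma y,x-y\rangle\ge\|\Gamma x-\Gamma y\|^2$ for all $x,y$ in its domain. Equivalently, $2\Gamma-I$ is nonexpansive. Such a mapping is monotone and $1$-Lipschitz.

The following facts can be found in [2]. If $B$ is maximal monotone and $r>0$, then $J_r^B=(I+rB)^{-1}$ and $I-J_r^B$ are firmly nonexpansive on $H$, and $B^{-1}(0)$ is closed and convex. If $x_k\rightharpoonup x$ and $x_k-J_r^Bx_k\to0$, then $0\in B(x)$. The sum of a maximal monotone operator and a monotone Lipschitz operator defined on $H$ is maximal monotone.

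**Definition 2.1.** Let $L_i>0$ be a given Lipschitz constant of $F_i$, and put $r_i=1/L_i$ and $B_i=F_i+A_i$. The *residual* of $x\in H$ is
$$R(x)=\max_{1\le i\le N}\|x-J_{r_i}^{B_i}x\|.$$

The function $R$ is $1$-Lipschitz and vanishes exactly on $\Omega$. It also controls the forward-backward residuals. Indeed, $t=J^{B_i}_{r_i}x$ satisfies $t=J^{A_i}_{r_i}(x-r_iF_i(t))$, so $\|t-J^{A_i}_{r_i}(x-r_iF_i(x))\|\le\|x-t\|$. Hence
$$\|x-J_{r_i}^{A_i}(x-r_iF_i(x))\|\le2R(x). \tag{2.1}$$

**Definition 2.2.** An *$(n,T)$-method* is a deterministic procedure with $n$ rounds. In each round, processor $i$ makes at most $T$ successive evaluations. Each is an evaluation of $F_i$ or of $J_r^{A_i}$, at any point and with any $r>0$. Its choice may depend on the answers received by all processors in earlier rounds and on the earlier answers of processor $i$ in the current round. The output is a point of $H$ that may depend on all answers.

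There is no restriction on message sizes or on other computations, and no linear span assumption.

**Lemma 2.3.** [13] *Let $C\subset H$ be nonempty, closed and convex, and let $u\in H$. If $\omega_w(u_n)\subset C$ and $\|u_n-u\|\le\|P_Cu-u\|$ for all $n$, then $u_n\to P_Cu$.*

**Lemma 2.4.** *A firmly nonexpansive mapping $\Gamma$ from a subset of $\mathbb R^2$ into $\mathbb R^2$ has a firmly nonexpansive extension to $\mathbb R^2$.*

This is Kirszbraun's theorem [7] applied to $2\Gamma-I$.

## 3. Main Results

We work under the three conditions of [10].

(C1) $\Omega=\bigcap_{i=1}^NB_i^{-1}(0)\ne\emptyset$.

(C2) Each $F_i:H\to H$ is monotone and $L_i$-Lipschitz.

(C3) Each $A_i:H\to2^H$ is maximal monotone.

We first define the local routine $(z,y^+)=\mathcal L_i(y,v,\tau)$, where $y,v\in H$ and $\tau$ is a positive integer. Set $\eta_0=y$ and, for $l=0,\dots,\tau-1$, compute
$$\begin{cases}\zeta_l=J^{A_i}_{r_i\tau/(\tau+1)}\Big(\dfrac{\tau(\eta_l-r_iF_i(\eta_l))+v}{\tau+1}\Big),\\[2mm] \eta_{l+1}=\zeta_l-r_i(F_i(\zeta_l)-F_i(\eta_l)).\end{cases} \tag{3.1}$$
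Return $z=\frac1\tau\sum_{l<\tau}\zeta_l$ and $y^+=\eta_\tau$. These are $\tau$ steps of Tseng's method for the operator $r_iB_i+(\cdot-v)/\tau$, and they cost $3\tau$ evaluations.

**Algorithm 1 (PLIHA)**

**Step 0.** Choose $u_0\in H$ and positive integers $m_0,m_1,\dots$. Put $n_0=0$ and $n_{j+1}=n_j+m_j$. The iterations $n_j\le n<n_{j+1}$ form *cycle* $j$. Set $n=j=0$.

**Step 1.** For $i=1,\dots,N$, form the multi-step inertial point
$$v_n^i=u_n+\sum_{k=n_j}^{n-1}(u_{k+1}-z_k^i).$$

**Step 2.** In parallel, compute $(z_n^i,y_n^i)=\mathcal L_i(u_n,v_n^i,m_j^2)$.

**Step 3.** Let $C_n=\bigcap_{i=1}^NC_n^i$, where
$$\begin{cases}C_n^i=\{t\in H:\ \|y_n^i-t\|^2+2\langle z_n^i-v_n^i,z_n^i-t\rangle\le\|u_n-t\|^2\},\\ Q_n=\{t\in H:\ \langle u_0-u_n,t-u_n\rangle\le0\},\end{cases}$$
and compute $u_{n+1}=P_{C_n\cap Q_n\cap Q_{n_j}}u_0$.

**Step 4.** If $n+1=n_{j+1}$, record
$$x_j=\frac1{m_j}\sum_{k=n_j+1}^{n_{j+1}}u_k,\qquad \delta_j=\big(\|u_{n_{j+1}}-u_0\|^2-\|u_{n_j}-u_0\|^2\big)^{1/2},$$
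and increase $j$ by one. In either case, increase $n$ by one and return to Step 1.

The inequality defining $C_n^i$ is affine in $t$. Thus, in each iteration, every processor sends one linear inequality and receives one point. The algorithm needs no knowledge of $D$.

The analysis rests on one inequality for the local routine.

**Lemma 3.1.** *Assume* (C2) *and* (C3)*, and let $(z,y^+)=\mathcal L_i(y,v,\tau)$. For all $t\in H$ and $w\in r_iB_i(t)$,*
$$2\tau\langle w,z-t\rangle+2\langle z-v,z-t\rangle+\|y^+-t\|^2\le\|y-t\|^2. \tag{3.2}$$

*Proof.* By (3.1) and the definition of the resolvent,
$$\eta_l-\eta_{l+1}+\frac{v-\zeta_l}{\tau}\in r_iB_i(\zeta_l).$$
Monotonicity of $B_i$ therefore gives
$$\langle w,\zeta_l-t\rangle+\frac1\tau\langle\zeta_l-v,\zeta_l-t\rangle\le\langle\eta_l-\eta_{l+1},\zeta_l-t\rangle.$$
Since $r_iL_i=1$, we have $\|\eta_{l+1}-\zeta_l\|\le\|\eta_l-\zeta_l\|$. Hence
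$$\begin{aligned}2\langle\eta_l-\eta_{l+1},\zeta_l-t\rangle&=\|\eta_l-t\|^2-\|\eta_{l+1}-t\|^2-\|\eta_l-\zeta_l\|^2+\|\eta_{l+1}-\zeta_l\|^2\\&\le\|\eta_l-t\|^2-\|\eta_{l+1}-t\|^2.\end{aligned}$$
Sum over $l$ and apply Jensen's inequality to the convex function $\zeta\mapsto\langle\zeta-v,\zeta-t\rangle$. □

**Theorem 3.2.** *Assume* (C1)–(C3)*, and put $\bar\omega=P_\Omega u_0$ and $D=\|u_0-\bar\omega\|$. For every choice of $\{m_j\}$, Algorithm 1 is well defined, and both $\{u_n\}$ and $\{x_j\}$ converge strongly to $\bar\omega$. Moreover,*
$$R(x_j)\le\frac{22\,\delta_j}{m_j}\quad(j\ge0),\qquad\sum_{j=0}^\infty\delta_j^2\le D^2. \tag{3.3}$$

*Proof.* The proof has four steps.

**Step 1.** *The iterates are well defined and their movement is bounded.*

Lemma 3.1 with $w=0$ shows that $\Omega\subset C_n$. Suppose that $\Omega\subset Q_k$ for all $k\le n$, which is true for $n=0$. Then $C_n\cap Q_n\cap Q_{n_j}$ is a closed convex set containing $\Omega$. So $u_{n+1}$ exists and
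$$\|u_{n+1}-u_0\|\le D. \tag{3.4}$$
The variational characterization of the projection gives $\Omega\subset Q_{n+1}$, which completes the induction.

For $k\in\{n,n_j\}$, the inclusion $u_{n+1}\in Q_k$ yields
$$\|u_{n+1}-u_k\|^2\le\|u_{n+1}-u_0\|^2-\|u_k-u_0\|^2.$$
Thus $\|u_n-u_0\|$ is nondecreasing, and $\sum_j\delta_j^2\le D^2$ by (3.4). We also obtain
$$\sum_{n=n_j}^{n_{j+1}-1}\|u_{n+1}-u_n\|^2\le\delta_j^2, \tag{3.5}$$
and $\|u_n-u_{n_j}\|\le\delta_j$ for $n_j\le n\le n_{j+1}$. The latter gives
$$\|u_n-x_j\|\le2\delta_j\qquad(n_j\le n\le n_{j+1}). \tag{3.6}$$

In Steps 2 and 3 we fix $i$ and $j$, omit the superscript $i$, and write $m=m_j$ and $\delta=\delta_j$.

**Step 2.** *The inertial sums $h_n=\sum_{k=n_j}^{n-1}(u_{k+1}-z_k)$ satisfy*
$$\|h_n\|\le\sqrt2\,\delta\le\tfrac32\delta\qquad(n_j\le n\le n_{j+1}). \tag{3.7}$$

Let $n$ belong to cycle $j$. Since $v_n=u_n+h_n$,
$$h_n=(v_n-z_n)-(u_n-z_n),\qquad h_{n+1}=(v_n-z_n)+(u_{n+1}-u_n).$$
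Consequently,
$$\|h_{n+1}\|^2-\|h_n\|^2=2\langle v_n-z_n,u_{n+1}-z_n\rangle+\|u_{n+1}-u_n\|^2-\|u_n-z_n\|^2.$$
Because $u_{n+1}\in C_n^i$, the first term on the right is at most $\|u_{n+1}-u_n\|^2$. Now $h_{n_j}=0$ and (3.5) give (3.7).

**Step 3.** *$R(x_j)\le22\delta/m$.*

Put $t=J_{r_i}^{B_i}x_j$, $w=x_j-t\in r_iB_i(t)$ and $\rho=\|w\|$. We use (3.2), the inequality $-2\langle z-v,z-t\rangle\le\frac12\|v-t\|^2$, and then (3.6) and (3.7). For every $n$ in the cycle, they give
$$2m^2\langle w,z_n-t\rangle\le\|u_n-t\|^2+\tfrac12\|v_n-t\|^2\le(\rho+2\delta)^2+\tfrac12\big(\rho+\tfrac72\delta\big)^2.$$
The mean of the points $z_n$ over the cycle is $x_j-h_{n_{j+1}}/m$. Averaging and using (3.7) again, we find
$$2m^2\rho^2-3m\rho\delta\le\tfrac32\rho^2+\tfrac{15}2\rho\delta+\tfrac{81}8\delta^2.$$
Since $\rho\le m\rho$, it follows that
$$(m\rho)^2\le21\,(m\rho)\,\delta+\tfrac{81}4\delta^2,$$
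and therefore $m\rho\le22\delta$. As $i$ was arbitrary, (3.3) holds.

**Step 4.** *Both sequences converge strongly to $\bar\omega$.*

For $n$ in cycle $j$, (3.3) and (3.6) give $R(u_n)\le24\delta_j$. Since $\delta_j\to0$, we have $R(u_n)\to0$, and so $\omega_w(u_n)\subset\Omega$. By (3.4) and Lemma 2.3, $u_n\to\bar\omega$. By (3.6), $x_j\to\bar\omega$ as well. □

**Corollary 3.3.** *Assume* (C1)–(C3).

(a) *Let $n\ge1$ and $T\ge3$, and take $m_j=m=\min\{n,\lfloor\sqrt{T/3}\rfloor\}$ for all $j$. Let $j^*$ minimize $\delta_j$ over $0\le j<\lfloor n/m\rfloor$. Then $x_{j^*}$ is the output of an $(n,T)$-method, and*
$$R(x_{j^*})\le60\,D\,\varepsilon(n,T).$$

(b) *If $m_j=2^j$, then the point $x_j$, which is available after $n_{j+1}$ rounds, satisfies $R(x_j)\le44D/n_{j+1}$ and $R(x_j)=o(1/n_{j+1})$.*

*Proof.* (a) Each iteration costs $3m^2\le T$ evaluations per processor. Since $\lfloor n/m\rfloor\ge n/(2m)$, (3.3) gives $\delta_{j^*}^2\le2mD^2/n$. Hence $R(x_{j^*})\le22\sqrt2\,D/\sqrt{nm}$. Finally, $m\ge\min\{n,\sqrt T\}/\sqrt{12}$ and $22\sqrt2\cdot12^{1/4}<60$.

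(b) Use (3.3), $n_{j+1}<2m_j$ and $\delta_j\to0$. □

## 4. Worst-Case Examples

In this section we compare Algorithm 1 with all $(n,T)$-methods by means of explicit examples.

The idea is as follows. Two operators form a chain that reveals one new direction per round. To make their residuals small, the output must pass slowly from the solved to the unsolved part of the chain. After every $m\approx\sqrt T$ links we place a *trap*, an operator whose residual is large if that link is only partly solved. Each trap has a weak visible pull, and following it would let a method skip ahead. We therefore hide the trap among many *decoys* with the same kind of pull. The pull of a decoy disappears only at the end of a second chain, which is too long to traverse with $nT$ successive evaluations.

We start with the planar mapping used for the traps.

**Lemma 4.1.** *Let $m\ge1$, $a=64m$ and $\sigma=1/(8m)$. There is a firmly nonexpansive mapping $\Gamma=(\Gamma_1,\Gamma_2):\mathbb R^2\to\mathbb R^2$ such that*

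(i) $\Gamma(\xi,0)=(-\sigma(8-\xi)_+,0)$ *for all $\xi\in\mathbb R$;*

(ii) $\Gamma(a,a)=0$;

(iii) $\|\Gamma(\lambda,\lambda)\|\ge1$ *for $a/4\le\lambda\le3a/4$.*

*Proof.* Prescribe (i) and (ii), and set $\Gamma(\lambda,\lambda)=g:=(-1,1-8/a)$ for $\lambda\in[a/4,3a/4]$. Then $1\le\|g\|^2\le2$. By Lemma 2.4, it suffices to check firm nonexpansiveness on pairs of prescribed points.

For two points of the segment there is nothing to prove. For two points of the axis, note that $\xi\mapsto-\sigma(8-\xi)_+$ is nondecreasing and $1$-Lipschitz. Write $p=(8-\xi)_+$. The pairs containing $(a,a)$ satisfy
$$\langle g,(\lambda-a,\lambda-a)\rangle=\frac{8(a-\lambda)}a\ge2\ge\|g\|^2,$$
$$\langle(-\sigma p,0),(\xi-a,-a)\rangle=\sigma p(a-\xi)\ge\sigma^2p^2.$$
For the pair $(\lambda,\lambda)$, $(\xi,0)$, we use $\xi\ge8-p$, $\ p\xi=p(8-p)$ and $\sigma(\lambda-8)\ge1$. These give
$$\begin{aligned}\langle g+(\sigma p,0),(\lambda-\xi,\lambda)\rangle&=\xi-\frac{8\lambda}a+\sigma p(\lambda-8+p)\\&\ge(8-p)-6+p+\sigma p^2\\&\ge2+\sigma^2p^2\ \ge\ \|g+(\sigma p,0)\|^2.\qquad\square\end{aligned}$$

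**Theorem 4.2.** *Let $H$ be infinite dimensional and let $n,T\ge1$ be integers. Suppose that $N\ge2^{18}n^2T^{3/2}$, or that $N\ge2$ and $T>n^2$. Fix $u_0\in H$, $\Delta>0$ and $L_1,\dots,L_N>0$. For every $(n,T)$-method there is a problem satisfying* (C1)–(C3)*, with all $A_i=0$ and $\operatorname{dist}(u_0,\Omega)\le\Delta$, on which the output $x$ satisfies*
$$R(x)\ge\frac{\Delta}{2000}\,\varepsilon(n,T).$$

*Proof.* Put
$$m=\min\{n+1,\lceil\sqrt T\rceil\},\qquad S=\lfloor n/m\rfloor,\qquad q=(S+1)m,\qquad W=nT,$$
and take $a,\sigma,\Gamma$ from Lemma 4.1. Then $n<q\le2n$. If $T>n^2$, then $S=0$. Otherwise $S\ge1$, $m\le n$ and $T\le m^2$.

Replacing $F_i$ by $u\mapsto\kappa L_iF_i((u-u_0)/\kappa)$ turns a problem with starting point $0$ and Lipschitz constants $1$ into one with starting point $u_0$ and constants $L_i$. It multiplies distances and residuals by $\kappa$. We may therefore assume that
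$$u_0=0,\qquad L_i=1,\qquad\Delta=160\sqrt{nm}.$$
It suffices to obtain $\max_i\|F_i(x)\|>1/4$. Indeed, (2.1) and $m\le2\min\{n,\sqrt T\}$ then give
$$R(x)>\frac18=\frac{\Delta}{1280\sqrt{nm}}\ge\frac{\Delta}{2000}\,\varepsilon(n,T).$$

**Step 1.** *A family of problems.*

Fix mutually orthogonal closed subspaces $H_1,H_2,X_1,\dots,X_S$ of $H$, where $H_1$ and $H_2$ are infinite dimensional and $\dim X_s=16a^2W$. Fix an orthonormal basis $\mathcal E_s$ of each $X_s$. A problem of the family is specified by

- orthonormal vectors $e_1,\dots,e_q\in H_1$;
- orthonormal vectors $f_1,\dots,f_{2W}\in H_2$;
- one vector $b_s\in\mathcal E_s$ for each $s=1,\dots,S$.

*The chain operators.* Let $c=a/\sqrt m$. Put $c_k=a$ if $m$ divides $k$, and $c_k=c$ otherwise. With $e_0=0$ and $\theta_0\equiv1$, define for $1\le k\le q$
$$\theta_k(u)=\frac{\langle u,e_k\rangle}{c_k},\qquad\nu_k=\frac{e_k}{c_k}-\frac{e_{k-1}}{c_{k-1}}.$$
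For $\pi\in\{0,1\}$, let
$$G_\pi(u)=\frac{c^2}2\sum_{k\equiv\pi\ (\mathrm{mod}\ 2)}\big(\theta_k(u)-\theta_{k-1}(u)\big)\nu_k.$$
The vectors $\nu_k$ of one parity are orthogonal, and $c^{-2}\le\|\nu_k\|^2\le2c^{-2}$. So $G_\pi$ is the $1$-Lipschitz gradient of a convex quadratic function, and
$$\|G_0(u)\|^2+\|G_1(u)\|^2\ge\frac{c^2}4\sum_{k=1}^q\big(\theta_k(u)-\theta_{k-1}(u)\big)^2. \tag{4.1}$$
If $S=0$, these are the only nonzero operators, and we put $y^*=0$. The remaining definitions are for $S\ge1$.

*The second chain.* Let $\alpha=1-1/(4W)$ and $\gamma=\sqrt{128/m}$. Put
$$M(u)=\frac14\Big(P_{H_2}u-\alpha\sum_{l=1}^{2W-1}\langle u,f_l\rangle f_{l+1}-\gamma f_1\Big),$$
$$y^*=\gamma\sum_{l=1}^{2W}\alpha^{l-1}f_l,\qquad d=\gamma\sum_{l=W+1}^{2W}\alpha^{l-1}f_l,\qquad\phi(u)=1-\frac{\langle u,d\rangle}{\|d\|^2}.$$
Then $M(y^*)=0$, $\phi(y^*)=0$, $M$ is $\frac12$-Lipschitz, and
$$\langle M(u)-M(u'),u-u'\rangle\ge\frac{\|P_{H_2}(u-u')\|^2}{16W}. \tag{4.2}$$
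Bernoulli's inequality gives $\alpha^{2W}\ge\frac12$. Hence
$$\|d\|^2\ge\frac{32W}m\ge32,\qquad\|y^*\|^2\le\frac{256W}m\le256\,nm. \tag{4.3}$$

*Block $s$, for $1\le s\le S$.* For each $b\in\mathcal E_s\setminus\{b_s\}$, the block contains the decoy
$$\Theta_b(u)=M(u)-\sigma\big(8\phi(u)-\langle u,b\rangle\big)_+\,b.$$
With $\chi_s(u)=(\langle u,b_s\rangle,\langle u,e_{sm}\rangle)$, it also contains the trap
$$\Theta_{b_s}(u)=M(u)+\Gamma_1(\chi_s(u))\,b_s+\Gamma_2(\chi_s(u))\,e_{sm}.$$
A last operator ties the two coordinates of $\chi_s$ together. Let $U_s$ be the closed ball of radius $1/4$ about $0$ in $X_s$, and let $\Pi_s$ be the orthogonal projection onto $X_s\oplus\mathbb Re_{sm}$. Put
$$K_s=\operatorname{conv}\big(U_s\cup\{a(b_s+e_{sm})\}\big),\qquad\Lambda_s(u)=\Pi_su-P_{K_s}\Pi_su.$$

We assign the operators $G_\pi$, $\Theta_b$ and $\Lambda_s$ to processors according to their labels $\pi$, $b$ and $s$, independently of the choice of parameters. All other $F_i$ are zero. For $S\ge1$, the number of operators used is
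$$2+S(1+2^{16}m^2nT)\le2+n+2^{17}n^2T^{3/2}\le N.$$

**Step 2.** *Every problem of the family satisfies* (C1)–(C3) *and* $\operatorname{dist}(0,\Omega)\le\Delta$.

The operator $\Lambda_s$ is firmly nonexpansive. A trap is the sum of two monotone $1$-Lipschitz operators acting on orthogonal subspaces, so it is monotone and $1$-Lipschitz. By (4.3), a decoy has Lipschitz constant at most $\frac12+\sigma(1+8/\|d\|)\le1$.

To see that a decoy is monotone, put $\psi(u)=8\phi(u)-\langle u,b\rangle$ and $p=\psi(u)_+-\psi(u')_+$. Then $p(\psi(u)-\psi(u'))\ge p^2$, and so
$$\begin{aligned}-\sigma p\langle b,u-u'\rangle&\ge\sigma p^2-8\sigma p\big(\phi(u)-\phi(u')\big)\\&\ge-16\sigma\big(\phi(u)-\phi(u')\big)^2\ \ge\ -\frac{\|P_{H_2}(u-u')\|^2}{16W}.\end{aligned}$$
The last inequality uses (4.3). Adding (4.2) proves monotonicity.

All the operators vanish at
$$u^*=\sum_{k=1}^qc_ke_k+a\sum_{s=1}^Sb_s+y^*.$$
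Since $(S+1)m\le2n$,
$$\|u^*\|^2\le3(S+1)a^2+256\,nm\le24832\,nm\le\Delta^2.$$

**Step 3.** *If $x\perp e_q$, then $\max_i\|F_i(x)\|>1/4$.*

Suppose instead that $\|F_i(x)\|\le1/4$ for all $i$, and let $1\le s\le S$. Every point of $K_s$ lies within $1/4$ of the segment from $0$ to $a(b_s+e_{sm})$. Since $\|\Lambda_s(x)\|\le1/4$, there is $\lambda\in[0,a]$ such that
$$\|\chi_s(x)-(\lambda,\lambda)\|\le\tfrac12.$$
If $\theta_{sm}(x)\in[\frac13,\frac23]$, then $\lambda\in[a/4,3a/4]$. Lemma 4.1(iii) would then give $\|\Theta_{b_s}(x)\|\ge\|\Gamma(\chi_s(x))\|\ge\frac12$, which is excluded.

Thus none of the numbers
$$\theta_0(x)=1,\quad\theta_m(x),\quad\dots,\quad\theta_{Sm}(x),\quad\theta_q(x)=0$$
lies in $[\frac13,\frac23]$. Two consecutive ones must differ by at least $\frac13$. By (4.1) and the Cauchy–Schwarz inequality,
$$\|G_0(x)\|^2+\|G_1(x)\|^2\ge\frac{c^2}{36m}=\frac{4096}{36}>\frac18,$$
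a contradiction.

**Step 4.** *The parameters can be chosen so that the output satisfies $x\perp e_q$.*

We run the method and choose the parameters as it proceeds. We may assume that its rules are defined for all sequences of answers and that each processor makes exactly $T$ evaluations per round. A resolvent evaluation returns its argument, since $A_i=0$. We observe the following rule.

> Each new unit vector $e_k\in H_1$ or $f_l\in H_2$ is orthogonal to the vectors of its kind chosen before it and to all query points submitted so far.

This is possible because only finitely many points have been submitted.

At the start of round $k$, we have chosen $e_1,\dots,e_{k-1}$, the vectors $f_1,\dots,f_{(k-1)T}$, and those $b_s$ with $sm<k$. Call the processor holding $G_\pi$ with $\pi\equiv k\pmod 2$ the *leader*. Processors do not interact within a round, so we may run the leader last.

For $t=1,\dots,T$, collect the $t$-th query points of all the other processors. Then choose $f_l$ with $l=(k-1)T+t$. By the rule, each collected point $u$ is orthogonal to all $e_{k'}$ with $k'\ge k$ and all $f_{l'}$ with $l'\ge l$, however these are chosen later. In particular, $\phi(u)=1$, and $M(u)$ is determined by $f_1,\dots,f_l$. We answer as follows.

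- For the other chain operator, the terms with index at least $k+1$ vanish at $u$. The remaining terms involve only $e_1,\dots,e_{k-1}$, and we return their sum.
- In a block with $sm<k$, the vectors $b_s$ and $e_{sm}$ are already chosen, and we return the true values.
- In a block with $sm\ge k$, we return
$$M(u)-\sigma(8-\langle u,b\rangle)_+\,b\quad\text{for }\Theta_b,\qquad\quad\xi-P_{U_s}\xi\quad\text{for }\Lambda_s, \tag{4.4}$$
where $\xi=P_{X_s}u$.

Next choose $e_k$ and run the leader. Its query points will be orthogonal to all $e_{k'}$ with $k'>k$. So the terms of its operator with index at least $k+2$ vanish, and its answers are determined by $e_1,\dots,e_k$.

If $k=sm$ for some $s$, we end the round by choosing $b_s$. For each $\xi\in X_s$, Bessel's inequality shows that fewer than $16a^2$ vectors $b\in\mathcal E_s$ satisfy $\langle\xi,b\rangle>\|\xi\|/(4a)$. The operator $\Lambda_s$ has been queried at most $W$ times, and $|\mathcal E_s|=16a^2W$. We can therefore choose $b_s$ such that
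$$a\langle\xi,b_s\rangle\le\|\xi\|/4 \tag{4.5}$$
for every $\xi$ that has occurred in an answer (4.4) for $\Lambda_s$.

After round $n$, the method outputs $x$. We choose the remaining $e_k$ and $f_l$ according to the rule, and also orthogonal to $x$. Since $q>n$, we have $x\perp e_q$.

It remains to check that the answers (4.4) are correct for the resulting problem.

- For a decoy, this follows from $\phi(u)=1$.
- For the trap, it follows from $u\perp e_{sm}$ and Lemma 4.1(i).
- For $\Lambda_s$, we have $\Pi_su=\xi$. If $\xi\in U_s$, both the answer and the true value are zero. Otherwise, (4.5) gives $\langle\xi,z\rangle\le\|\xi\|/4=\langle\xi,P_{U_s}\xi\rangle$ for all $z\in K_s$. Since $\xi-P_{U_s}\xi$ is a positive multiple of $\xi$, this means that $P_{K_s}\xi=P_{U_s}\xi$.

The method is deterministic, so on this problem it makes the same queries and outputs $x$. Steps 2 and 3 complete the proof. □

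**Remark 4.3.** Let $H$ be infinite dimensional, let $T\ge3$ and let $0<\epsilon<1$. Suppose that we want a deterministic guarantee $R(x)\le\epsilon\Delta$ for every $N$ and every problem satisfying (C1)–(C3) with $D\le\Delta$. By Corollary 3.3 and Theorem 4.2, the conditions
$$n\gtrsim\epsilon^{-1}\qquad\text{and}\qquad n\cdot(nT)\gtrsim\epsilon^{-4}$$
are necessary and sufficient, up to absolute constants. Here $nT$ is the total evaluation budget of a processor. With $\epsilon^{-2}$ rounds, a budget of order $\epsilon^{-2}$ suffices. With the minimal order $\epsilon^{-1}$ of rounds, the budget must be of order $\epsilon^{-3}$.

For $T=3n$, Theorem 4.2 gives a lower bound of order $n^{-3/4}$. The next result shows that this bound fails when $N=o(\sqrt n)$. The method is an averaged Peaceman–Rachford iteration [11] with local steps in the manner of [9].

**Proposition 4.4.** *There is an $(n,3n)$-method whose output satisfies $R(x)\le5\sqrt N\,D/n$ under* (C1)–(C3).

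*Proof.* Give $H^N$ the inner product $\frac1N\sum_i\langle\cdot,\cdot\rangle$. Identify $H$ with the diagonal, and let $P$ be the orthogonal projection onto it. Start from $\mathbf y_0=\mathbf v_0=u_0$ and, for $0\le k<n$, set
$$(z_k^i,y_{k+1}^i)=\mathcal L_i(y_k^i,v_k^i,n),\qquad\mathbf v_{k+1}=(2P-I)(2\mathbf z_k-\mathbf v_k).$$
Let $\hat{\mathbf z}=\frac1n\sum_k\mathbf z_k$, and output $x=P\hat{\mathbf z}$. For every diagonal point $t$,
$$4\langle\mathbf z_k-\mathbf v_k,\mathbf z_k-t\rangle=\|\mathbf v_{k+1}-t\|^2-\|\mathbf v_k-t\|^2. \tag{4.6}$$
By (3.2) and (4.6), the quantity $\frac12\|\mathbf v_k-\bar\omega\|^2+\|\mathbf y_k-\bar\omega\|^2$ is nonincreasing. So $\mathbf v_k$ and $2\mathbf z_k-\mathbf v_k$ lie within $2D$ of $\bar\omega$. It follows that $\|\mathbf z_k-\mathbf v_k\|\le2D$ and $\|x-\bar\omega\|\le2D$. Summing the identity $2(I-P)\mathbf z_k=(I-P)(\mathbf v_k-\mathbf v_{k+1})$ gives $\|\hat{\mathbf z}-x\|\le D/n$.

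Put $\mathbf t=(J_{r_i}^{B_i}x)_i$, $\mathbf w=x-\mathbf t$ and $\rho=\|\mathbf w\|$. Both $x$ and $\mathbf t$ lie within $3D$ of $u_0$. Apply (3.2) componentwise with $(\mathbf t,\mathbf w)$, sum over $k$, and use (4.6) with $t=x$. This gives
$$2n^2\Big(\rho^2-\frac{\rho D}n\Big)\le\|u_0-\mathbf t\|^2+\tfrac12\|u_0-x\|^2+4nD\rho\le\tfrac{27}2D^2+4nD\rho.$$
Hence $n\rho\le\frac92D$. Finally, $R(x)\le\sqrt N\rho$. □

## 5. Conclusions

Under the assumptions (C1)–(C3) of [10], Algorithm 1 converges strongly to $P_\Omega u_0$. With $n$ rounds and $T\ge3$ local evaluations per round, it also attains the residual bound $60D\max\{n^{-1},n^{-1/2}T^{-1/4}\}$. In infinite dimension, and up to an absolute constant, this is the best deterministic guarantee that is independent of the number of operators. We have not determined the optimal rate for each fixed $N$, nor whether randomized methods can do better.
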